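# Reversing the timescales in population-level Boltzmann reinforcement learning: a sharp threshold of eleven actions for two-player partnership games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the population-level reinforcement learning model of Leslie and Collins, society learns the values of actions much faster than it changes its behaviour. We ask what happens in partnership games, under Boltzmann choice, when the two timescales are exchanged. We prove that the population converges almost surely to the set of Nash distributions, in every symmetric two-player partnership game with $m$ actions and at every temperature, if and only if $m\le 11$. In this range the exchange also preserves the stability or instability of each nondegenerate Nash distribution. With twelve actions convergence can fail even though one action is strictly dominant. We also find the exact threshold for every larger group size: it is four actions for three players and two actions for four or five players, while with six or more players convergence can fail with two actions.

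*Key words:* partnership games, population-level reinforcement learning, stochastic approximation, two-timescales, Lyapunov functions

## 1 Introduction

Two-timescales models of learning in games usually let beliefs move quickly and behaviour slowly. Leslie and Collins (2002) use this arrangement for a population which keeps a common estimate of the value of each action. At each stage one game is observed and the estimates are updated, and a fraction of the population chooses again by a smooth best response to the estimates. If this fraction is asymptotically negligible compared with the learning rate, the population follows the smooth best response dynamics. In particular it converges in partnership games with isolated Nash distributions.

This leaves open whether the order of the timescales matters, or only their separation. The opposite order is at least as plausible. A public record built from ever more observations becomes sluggish, whereas the proportion of people reconsidering their action need not tend to zero.

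We settle the question for partnership games with Boltzmann choice. For games played in groups of size $N$, put

$$m_2=11,\qquad m_3=4,\qquad m_4=m_5=2,\qquad m_N=1\quad(N\ge6).$$

If there are at most $m_N$ actions, the process with reversed timescales converges almost surely to the set of Nash distributions, whatever the payoffs and the temperature (Theorem 5). For every larger number of actions there is a game with a unique Nash distribution in which the population fails to converge with positive probability (Theorem 7). This probability is one if the revising fraction is bounded away from zero.

Section 2 reduces the process to a differential equation for the estimates. The usual potential need not be monotone along this equation. In Section 3 we correct it by a function of the average prediction error, and an inequality for entropy shows that the result is a Lyapunov function when $m\le m_N$. Section 4 gives the matching examples.

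### 1.1 Framework

An infinite population has actions $\{1,\dots,m\}$, with $m\ge2$. Its state is a point $\pi$ of the unit simplex $\Delta$. Individuals meet in groups of size $N\ge2$. In a *partnership game*, each member of a group playing $\mathbf a=(a_1,\dots,a_N)$ receives the same reward $A(\mathbf a)$, where $A$ is symmetric in its arguments.

Let $u_a(\pi)$ be the expected reward to action $a$ when the other group members are drawn independently from $\pi$. We regard $u$ as a homogeneous polynomial map of degree $N-1$. The mean reward $P(\pi)=\pi\cdot u(\pi)$ then satisfies $\nabla P=Nu$. Leslie and Collins consider $N=2$, for which $A$ is a symmetric matrix and $u(\pi)=A\pi$.

The Boltzmann choice function at temperature $\tau>0$ is

$$\beta_a(Q)=\frac{e^{Q_a/\tau}}{\sum_b e^{Q_b/\tau}},$$

and a *Nash distribution* is a solution of $p=\beta(u(p))$. Dividing all rewards and estimates by $\tau$ does not alter the population process below, so we take $\tau=1$ in all calculations. The Nash distributions are then the critical points in $\operatorname{int}(\Delta)$ of

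$$W(\pi)=\frac{P(\pi)}{N}+H(\pi),\qquad H(\pi)=-\sum_a\pi_a\log\pi_a .$$

We call a Nash distribution *nondegenerate* if the Hessian of $W$ on the simplex is nonsingular there. We write $\mathbf 1$ for the vector of ones, $e_a$ for the $a$th unit vector and $|\cdot|$ for the Euclidean norm.

### 1.2 Related work

The function $W$ is the standard Lyapunov function for the smooth best response dynamics $\dot\pi=\beta(u(\pi))-\pi$ (Hofbauer and Sandholm, 2002). It is responsible for convergence under the original order of the timescales. The idea of exchanging the timescales of an actor–critic algorithm was studied for Markov decision processes by Bhatnagar, Borkar and Guin (2023).

In our setting the exchange produces a single population version of the payoff-based dynamics of Cominetti, Melo and Sorin (2010), in which each estimate moves at a speed proportional to the frequency of its action. Their general convergence theorem, like that of Bravo (2016), uses a contraction condition. For Boltzmann choice this holds when the temperature is large relative to differences in rewards. Goll, Heitzig and Barfuss (2025) show that unequal update frequencies can produce oscillations for discounted Q-learning in the Prisoner's Dilemma.

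Results at arbitrary temperatures have been obtained by dividing each update by the probability of the action played (Leslie and Collins, 2005; Coucheney, Gaujal and Mertikopoulos, 2015). This removes the unequal speeds, but it changes the learning rule. We keep the original rule.

Our entropy inequality resembles the bound of Reeb and Wolf (2015) on the variance of $\log\pi_a$. Their extremal distributions, with one large atom and many equal small ones, have the shape of our examples, although we do not use their bound. Our probabilistic tools come from Benaïm (1999) and Raimond and Tarrès (2023).

## 2 The algorithm with reversed timescales

Fix $Q_0\in\mathbb R^m$ and $\pi_0\in\operatorname{int}(\Delta)$. At stage $n$, actions $a_1,\dots,a_N$ are drawn independently from $\pi_n$, and

$$Q_{n+1}=Q_n+\lambda_n\sum_{i=1}^N e_{a_i}\{A(\mathbf a)-Q_n(a_i)\},\qquad \pi_{n+1}=\pi_n+\mu_n\{\beta(Q_n)-\pi_n\}.\tag{1}$$

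For $N=2$ this is the process of Leslie and Collins (2002), who assume that $\mu_n/\lambda_n\to0$. We assume instead, throughout the paper, that the deterministic sequences $\lambda_n>0$ and $\mu_n\in(0,1]$ satisfy

$$\sum_n\lambda_n=\infty,\qquad\sum_n\lambda_n^2<\infty,\qquad\lambda_n/\mu_n\to0.\tag{2}$$

Examples are a constant $\mu_n$ with $\lambda_n\sim n^{-1}$, and the pair $\lambda_n\sim n^{-1}$, $\mu_n\sim n^{-0.7}$.

We use two results on recursions of the form

$$X_{n+1}=X_n+\gamma_n\{F(X_n)+\varepsilon_{n+1}+r_n\}.\tag{3}$$

Here $F$ is a smooth vector field generating a flow $\phi_t$, and $X_n$ is bounded. The $\varepsilon_n$ are bounded martingale differences, $r_n$ is adapted and tends to zero, and the positive deterministic steps satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The first result collects Propositions 4.1, 4.2 and 6.4, Corollary 5.4 and Theorem 5.7 of Benaïm (1999).

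**Theorem 1 (Benaïm)** *Almost surely the limit set $L$ of $X_n$ is compact, connected and invariant under $\phi$, and has the following properties.*

1. *If $L$ meets the basin of an asymptotically stable rest point, then $L$ is that point.*
2. *Suppose that a continuous function on $L$ increases strictly along nonconstant orbits, and that its values at rest points form a set with empty interior. Then $L$ consists of rest points.*

The second is a special case of Theorem 2.2.4 of Raimond and Tarrès (2023), which extends a theorem of Pemantle (1990).

**Theorem 2 (Raimond and Tarrès)** *Suppose that $F(x^*)=0$ and that $DF(x^*)$ has eigenvalues with positive real part. Let $\varepsilon_n^+$ be the spectral projection of $\varepsilon_n$ corresponding to these eigenvalues. If, on the event $X_n\to x^*$,*

$$\sum_n|r_n|^2<\infty\quad\text{and}\quad\liminf_n\mathbb E\big(|\varepsilon^+_{n+1}|^2\mid\mathcal F_n\big)>0,$$

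*then this event has probability zero.*

The relevant differential equation for (1) is

$$\dot Q=F(Q),\qquad F_a(Q)=\beta_a(Q)\{u_a(\beta(Q))-Q_a\},\tag{4}$$

which we call the *value dynamics*. Its rest points are the vectors $u(p)$ with $p$ a Nash distribution. Since $F$ grows at most linearly, it generates a flow $\phi_t$.

**Lemma 3** *In any partnership game, $|\pi_n-\beta(Q_n)|\to0$, and $Q_n$ is a recursion of the form (3) for the vector field (4). Moreover:*

1. *Almost surely, if $\pi_n$ converges then its limit $p$ is a Nash distribution and $Q_n\to u(p)$.*
2. *Let $K$ be a compact set with $\phi_T(K)\subset\operatorname{int}(K)$ for some $T>0$, and with $u(q)\in\operatorname{int}(K)$ for some $q\in\operatorname{int}(\Delta)$. Then with positive probability $Q_n\in K$ infinitely often.*
3. *Suppose that $\inf_n\mu_n>0$. If $Q^*$ is a rest point and $DF(Q^*)$ has an eigenvalue with positive real part, then $\mathbb P(Q_n\to Q^*)=0$.*

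**Proof** Once $N\lambda_n\le1$, each new estimate is a convex combination of the old estimate and a reward. So $Q_n$ has a deterministic bound, and $|Q_{n+1}-Q_n|=O(\lambda_n)$. Since $\beta$ is Lipschitz, we have $|\pi_n-\beta(Q_n)|\le\delta_n$ for a deterministic sequence satisfying

$$\delta_{n+1}=(1-\mu_n)\delta_n+c_0\lambda_n$$

with $c_0$ constant. By (2), $\sum\mu_n=\infty$ and $\delta_n\to0$. If $\inf\mu_n>0$ then also $\sum\delta_n^2<\infty$.

Put $\gamma_n=N\lambda_n$ and

$$U(\mathbf a,Q)=\frac1N\sum_i e_{a_i}\{A(\mathbf a)-Q_{a_i}\},$$

so that $Q_{n+1}-Q_n=\gamma_nU(\mathbf a,Q_n)$. The conditional mean of the $a$th component of $U$ is $\pi_n(a)\{u_a(\pi_n)-Q_n(a)\}$. This gives (3) with $|r_n|=O(\delta_n)$.

*Part 1.* If $\pi_n\to p$, then $\beta=p$ on the limit set $L$ of $Q_n$, and in particular $p$ is interior. Orbits in $L$ solve $\dot Q_a=p_a\{u_a(p)-Q_a\}$. The only nonempty compact invariant set of this equation is $\{u(p)\}$. Hence $Q_n\to u(p)$ and $p=\beta(u(p))$.

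*Part 2.* We follow the attainability argument of Benaïm (1999, Section 7). If actions were always drawn from $q$, Theorem 1 applied to $\dot Q_a=q_a\{u_a(q)-Q_a\}$ would give $Q_n\to u(q)$. So there is a sequence of action profiles along which $Q_n\to u(q)$. Each finite initial segment of it has positive probability under (1), because $\pi_n$ is always interior. Thus $\mathbb P(Q_n\in K)>0$ for all large $n$.

Fix $\eta>0$. For large $n$, Doob's inequality shows that

$$\sup_{j\ge n}\Big|\sum_{i=n}^j\gamma_i\varepsilon_{i+1}\Big|\le\eta$$

with probability at least $1/2$, conditionally on the history to stage $n$. For $j\ge n$, let $j'$ be the first stage with $\gamma_j+\dots+\gamma_{j'-1}\ge T$. On the above event, Gronwall's inequality gives

$$|Q_{j'}-\phi_T(Q_j)|\le c_1\Big\{\eta+\sup_{i\ge n}(\gamma_i+\delta_i)\Big\},$$

with $c_1$ independent of $j$, $n$ and $\eta$. For small $\eta$ and large $n$ this is less than the distance from $\phi_T(K)$ to the complement of $K$. Then $Q_j\in K$ implies $Q_{j'}\in K$, and the claim follows.

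*Part 3.* On the event $Q_n\to Q^*$, the conditional law of $\varepsilon_{n+1}$ converges to that of $U(\mathbf a,Q^*)$, with actions drawn from $p=\beta(Q^*)$. By Theorem 2 it suffices that some $U(\mathbf a,Q^*)$ has a nonzero unstable component.

Suppose not, and let $\xi$ be a left eigenvector of $DF(Q^*)$ whose eigenvalue has positive real part. Then $\xi^TU(\mathbf a,Q^*)=0$ for all $\mathbf a$. Differentiating

$$F(Q)=\sum_{\mathbf a}\Big(\prod_i\beta_{a_i}(Q)\Big)U(\mathbf a,Q)$$

gives $\xi^TDF(Q^*)=-\xi^T\operatorname{diag}(p)$. The eigenvalue is therefore negative, a contradiction. ∎

## 3 Single population value dynamics

For $\pi\in\operatorname{int}(\Delta)$ and $b\in\mathbb R$ define

$$\ell_a=\log\pi_a+H(\pi),\qquad\Psi_b(\pi)=\sum_a\pi_a^2(\ell_a-b)^2 .$$

Note that $\sum_a\pi_a\ell_a=0$. The number of actions enters the convergence proof through the following inequality.

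**Lemma 4** *For every $\pi\in\operatorname{int}(\Delta)$:*

1. *if $m\le11$ then $\Psi_{0.46}(\pi)\le0.46^2=0.2116$;*
2. *if $m\le4$ then $\Psi_0(\pi)<1/4$;*
3. *if $m=2$ then $\Psi_0(\pi)<1/8$.*

**Proof** In the three cases take $(\nu,b)=(10,0.46)$, $(3,0)$ and $(1,0)$ respectively, so that $m\le\nu+1$. Order the actions so that $\pi_1\ge\pi_2\ge\cdots$, and put $x=\pi_1$ and $\ell=\ell_1$. For given $x$, entropy is greatest when the remaining mass is spread equally. Hence

$$0\le\ell\le\bar\ell(x):=(1-x)\log\frac{\nu x}{1-x}.$$

The function $\bar\ell$ is concave, since $\bar\ell''=-1/x-1/(1-x)-1/x^2$. Its tangent at any $x_0\in(0,1)$ gives

$$\bar\ell(x)\le(t-1)-(t-1/x_0)x,\qquad t=\log\frac{\nu x_0}{1-x_0}.\tag{5}$$

*Part 3.* Here $\Psi_0=2x^2\ell^2$. With $x_0=4/5$, (5) gives

$$x\ell\le x\{(\log4-1)-(\log4-5/4)x\}.$$

The right side is strictly increasing on $[0,1]$ and equals $1/4$ at $x=1$. So $x\ell<1/4$.

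*A bound for parts 1 and 2.* Let $h(s)=e^s(s-b)^2$. Since $\pi_a=xe^{\ell_a-\ell}$,

$$\Psi_b=xe^{-\ell}\sum_a\pi_ah(\ell_a).\tag{6}$$

For $a\ge2$,

$$\ell_a\le\ell_2=\sum_j\pi_j\log\frac{\pi_2}{\pi_j}\le\sum_{j\ge3}\pi_j\log\frac{\pi_2}{\pi_j}.$$

If $m\le11$, the inequality $\log z\le1+z/e^2$ bounds this by $1-2\pi_2+9\pi_2/e^2\le1$. If $m\le4$, the inequality $\log z\le z/e$ bounds it by $2\pi_2/e\le1/e$. In both cases $\ell_a-b\le0.54$.

The maximum of $s^2e^s$ on $(-\infty,0.54]$ is $4e^{-2}$, attained at $s=-2$. Thus $h(\ell_a)\le4e^{b-2}$ for $a\ge2$, and (6) gives

$$\Psi_b\le G(x,\ell):=x^2(\ell-b)^2+4e^{b-2}x(1-x)e^{-\ell}.\tag{7}$$

As $G$ is convex in $\ell$, it suffices to bound it at the ends of an interval containing $\ell$.

*Part 2.* We have $G(x,0)\le e^{-2}<1/4$. Taking $x_0=5/8$ in (5) gives $\ell\le0.61$. Taking $x_0=3/4$ gives

$$x\ell\le x(1.1973-0.8638x)\le0.415.$$

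If $x\le0.7$ then

$$G(x,0.61)\le0.2942x+0.078x^2<0.245.$$

If $x\ge0.7$ then

$$G(x,0.415/x)\le0.415^2+4e^{-2}(0.21)e^{-0.415}<0.248.$$

In both cases $\Psi_0<1/4$.

*Part 1.* First suppose that $\ell\le0.18$. The maximum of $-h'$ is $(2\sqrt2-2)e^{b+\sqrt2-2}<0.74$, so $h(\ell_a)\le h(\ell)+0.74(\ell-\ell_a)$ for every $a$. By (6) and $\sum\pi_a\ell_a=0$,

$$\Psi_b\le(\ell-0.46)^2+0.74\ell=0.2116-\ell(0.18-\ell)\le0.2116.$$

Now suppose that $0.18\le\ell\le\bar\ell(x)$. At the lower end,

$$G(x,0.18)\le0.0784x^2+0.72x(1-x)<0.203.$$

At the upper end we bound the two terms of $G$ separately. By $\bar\ell\ge0.18$ and (5) with $x_0=0.6$,

$$-0.28\le x(\bar\ell-0.46)\le x(1.2481-1.0413x)<0.374.$$

So the first term is less than $0.14$.

For the second, put $r=1-x\in(0,10/11]$ and

$$f(r)=\log\{x(1-x)e^{-\bar\ell(x)}\}=(1+r)\log r+(1-r)\log(1-r)-r\log10 .$$

Since $f''(r)=(2r-1)/\{r^2(1-r)\}$, this function is concave on $(0,1/2]$ and convex on $[1/2,10/11]$. We have $f(1/3)<-2.502$ and $f'(1/3)=3-\log20\in(0,0.005)$. The tangent at $1/3$ therefore gives $f<-2.5$ on $(0,1/2]$. Also $f(10/11)=\log(10/121)>-2.5$. By convexity on the remaining interval, $e^f\le10/121$ throughout.

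The second term of $G$ is thus at most $4e^{-1.54}\cdot10/121<0.071$. Hence $G(x,\bar\ell(x))<0.211$, which completes the proof. ∎

Define the vector $g(\pi)$ by

$$g_a(\pi)=\pi_a\{(N-1)\ell_a-1\},$$

so that $\mathbf 1\cdot g=-1$. Take $k=0.54$ if $N=2$, and $k=1$ otherwise. We claim that if $m\le m_N$, then

$$(\mathbf 1\cdot v)\big((g(\pi)+k\pi)\cdot v\big)<k|v|^2\qquad\text{for all }\pi\in\operatorname{int}(\Delta),\ v\in\mathbb R^m\setminus\{0\}.\tag{8}$$

Indeed, put $w=g+k\pi$. The largest eigenvalue of the symmetric part of $\mathbf 1w^T$ is

$$\tfrac12\big(\mathbf 1\cdot w+\sqrt m\,|w|\big)=\tfrac12\big(k-1+\sqrt m\,|w|\big).$$

So (8) holds provided $m|w|^2<(1+k)^2$. For $N=2$ we have $|w|^2=\Psi_{0.46}$, and

$$11\times0.2116=2.3276<2.3716=1.54^2.$$

For $N\ge3$ we need $m(N-1)^2\Psi_0<4$. This follows from part 2 of Lemma 4 when $N=3$, and from part 3 when $N=4,5$.

We can now prove convergence.

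**Theorem 5** *Consider the process (1) under (2), with Boltzmann choice at any temperature, in a partnership game with $m\le m_N$. Almost surely, $|Q_n-u(\pi_n)|\to0$ and the distance from $\pi_n$ to the set of Nash distributions tends to zero. If the Nash distributions are isolated, $\pi_n$ converges almost surely to one of them.*

**Proof** Along a solution of (4), write

$$\pi=\beta(Q),\qquad v=\dot Q,\qquad\zeta=\log\sum_ae^{Q_a},\qquad\sigma=\mathbf 1\cdot v=\pi\cdot\{u(\pi)-Q\}.$$

Thus $\sigma$, a smooth function of $Q$, is the average amount by which rewards exceed their estimates. From $\log\pi_a=Q_a-\zeta$ we obtain

$$\dot\zeta=\pi\cdot v,\qquad\dot\pi_a=\pi_a(v_a-\pi\cdot v),\qquad\dot H=-\sum_a\pi_a\ell_av_a .$$

Since $\mathbf 1\cdot\dot\pi=0$,

$$\dot W=\dot\pi\cdot\{u(\pi)-Q\}=\sum_a(v_a-\pi\cdot v)v_a=|v|^2-\sigma\,\pi\cdot v.\tag{9}$$

The last term can make $W$ decrease. However, $\sigma$ can itself be expressed in terms of $W$. As $\pi\cdot Q=\zeta-H$,

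$$\sigma=P+H-\zeta=NW-(N-1)H-\zeta,$$

and so

$$\dot\sigma=N\dot W+g(\pi)\cdot v.\tag{10}$$

Combining (9) and (10), and using (8), we find that whenever $v\ne0$,

$$(k+N\sigma)\dot W-\sigma\dot\sigma=k|v|^2-(\mathbf 1\cdot v)\big((g+k\pi)\cdot v\big)>0.\tag{11}$$

Let $L$ be the limit set of $Q_n$. We claim that $k+N\sigma>0$ on $L$. At any point where $\sigma=-k/N$ we have $v\ne0$, and (11) gives $\dot\sigma>0$. So if $\sigma\le-k/N$ at some point of an orbit, the same holds at all earlier times. But $\sigma$ is the time derivative of $\sum_aQ_a$, so such an orbit is unbounded in backward time. It cannot lie in the compact invariant set $L$, which proves the claim.

The function

$$V=W-\frac\sigma N+\frac k{N^2}\log(k+N\sigma)$$

is therefore smooth near $L$, and

$$\dot V=\dot W-\frac{\sigma\dot\sigma}{k+N\sigma}.$$

By (11) this is strictly positive on $L$ except at rest points. At a rest point $\sigma=0$, so $V$ is a critical value of $W$ plus a fixed constant. These values have measure zero by Sard's theorem.

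By Theorem 1, $L$ almost surely consists of rest points. The assertions now follow from $|\pi_n-\beta(Q_n)|\to0$ and the connectedness of $L$. ∎

Inequality (8) also identifies the Nash distributions which can be learned.

**Theorem 6** *Under the hypotheses of Theorem 5, let $p$ be a nondegenerate Nash distribution. Then $u(p)$ is a hyperbolic rest point of the value dynamics, with the same number of unstable directions as $p$ has under the smooth best response dynamics. If $p$ is a local maximum of $W$, then $\mathbb P(\pi_n\to p)>0$. If it is not, and $\inf_n\mu_n>0$, then $\mathbb P(\pi_n\to p)=0$.*

**Proof** Put $\Pi=\operatorname{diag}(p)$, $C=\Pi-pp^T$ and $B=Du(p)$. The matrix $B$ is symmetric, and $Bp=(N-1)u(p)$ by homogeneity. The matrix $C$ annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. Let

$$S=CBC-C=C(B-\Pi^{-1})C.$$

Then $S$ is symmetric and $S\mathbf 1=0$. On $\mathbf 1^\perp$ it is congruent to the Hessian of $W$, and hence nonsingular. Let $j$ be its number of positive eigenvalues. The Jacobian of the smooth best response dynamics on $\mathbf 1^\perp$ is $SC^{-1}$, which is similar to $C^{-1/2}SC^{-1/2}$. It therefore has exactly $j$ unstable directions.

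Since $u(p)-\log p$ is a multiple of $\mathbf 1$, the vector $Cu(p)$ has components $p_a\ell_a$. Consequently

$$DF(u(p))=\Pi(BC-I)=S+p\,g(p)^T.$$

Keep $S$ fixed, and consider $M(q)=S+q\,g(q)^T$ for arbitrary $q\in\operatorname{int}(\Delta)$. We show that $M(q)$ has no eigenvalue on the imaginary axis.

Suppose that $M(q)\xi=i\omega\xi$, with $\omega$ real and $\xi\in\mathbb C^m$ nonzero. Put $s=\mathbf 1^T\xi$. Summing the components gives

$$g(q)^T\xi=i\omega s,\qquad\text{and hence}\qquad S\xi=i\omega(\xi-sq).$$

If $\omega=0$, then $\xi$ is a multiple of $\mathbf 1$ with $g(q)^T\xi=0$, which is impossible. If $\omega\ne0$, the first equation gives $\operatorname{Re}(\bar s\,g(q)^T\xi)=0$. Because $\bar\xi^TS\xi$ is real, the second gives $|\xi|^2=\operatorname{Re}(\bar s\,q^T\xi)$. Therefore

$$k|\xi|^2=\operatorname{Re}\big\{\bar s\,(g(q)+kq)^T\xi\big\}.$$

This contradicts (8), applied to the real and imaginary parts of $\xi$.

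The number of eigenvalues of $M(q)$ with positive real part is thus independent of $q$. At the uniform distribution $M(q)=S-m^{-2}\mathbf 1\mathbf 1^T$, which has exactly $j$ of them. This proves the first assertion.

If $p$ is a local maximum then $j=0$, so $u(p)$ is asymptotically stable. Apply part 2 of Lemma 3 with $q=p$ and $K$ a small closed ball about $u(p)$ inside its basin. Part 1 of Theorem 1 then gives $Q_n\to u(p)$, and hence $\pi_n\to p$, with positive probability. If $p$ is not a local maximum then $j>0$, and parts 1 and 3 of Lemma 3 apply. ∎

## 4 An example with twelve actions

Consider the two-player partnership game with twelve actions in which, for $a,b\ge2$,

$$A_{11}=1.76+\log14\approx4.4,\qquad A_{1a}=A_{a1}=0,\qquad A_{ab}=2.24-\log14\approx-0.4.\tag{12}$$

Action 1 is strictly dominant. At $\tau=1$ the unique Nash distribution is $(0.56,0.04,\dots,0.04)$. Under the original order of the timescales the population converges to it almost surely (Leslie and Collins, 2002, Theorem 4). We show that this fails under (2), and treat all group sizes by the same construction.

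**Theorem 7** *Let $m>m_N$ and $\tau>0$. There is a partnership game with $m$ actions and a unique Nash distribution such that, for the process (1) with Boltzmann choice and any steps satisfying (2), $\pi_n$ fails to converge with positive probability. If $\inf_n\mu_n>0$, it fails to converge almost surely, both in this game and in all sufficiently close partnership games.*

**Proof** *The games.* Let the reward depend only on how many group members play action 1. Writing $x=\pi_1$, we have $P(\pi)=N\Phi(x)$ on $\Delta$ for a polynomial $\Phi$. Every polynomial of degree at most $N$ arises in this way, since the Bernstein polynomials form a basis.

Actions $2,\dots,m$ have the same expected reward. From $u_1-u_2=\Phi'$ and $xu_1+(1-x)u_2=N\Phi$ we get

$$u_1=N\Phi+(1-x)\Phi',\qquad u_2=N\Phi-x\Phi'.\tag{13}$$

The Nash distributions are the points $(x,y,\dots,y)$ with

$$y=\frac{1-x}{m-1},\qquad\Phi'(x)=\log\frac{(m-1)x}{1-x}.\tag{14}$$

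Choose $x_0$ from the table below. If $N=2$, let $\Phi''\equiv4$. If $N\ge3$, let $\Phi''$ be $0.99$ times the tangent line at $x_0$ of the convex function $1/\{x(1-x)\}$. In either case choose the linear term of $\Phi$ so that $x_0$ solves (14).

We have $\Phi''(x)<1/\{x(1-x)\}$ at all but at most one point of $(0,1)$. So $x_0$ is the only solution of (14). Write $p=(x_0,y_0,\dots,y_0)$ and $Q^*=u(p)$. For $N=2$ and $m=12$, a suitable constant term in $\Phi$ gives the game (12).

*An invariant plane.* For $a\ge2$ put $z_a=e^{-Q_a}$. Under (4),

$$\dot z_a=-e^{-\zeta}(u_2+\log z_a),$$

and so

$$\frac d{dt}(z_a-z_b)=-e^{-\zeta}(\log z_a-\log z_b).$$

Thus $d(Q)=\max_{a,b\ge2}|z_a-z_b|$ decreases strictly while it is positive, and the plane $E=\{Q:d(Q)=0\}$ is invariant. When $m=2$ this plane is the whole space.

Use $(Q_1,Q_2)$ as coordinates on $E$, and put $\rho=x_0(1-x_0)$ and $\kappa=\rho\,\Phi''(x_0)\in(0,1)$. At $Q^*$ we have $dx=\rho\,(dQ_1-dQ_2)$, so the Jacobian of (4) on $E$ is

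$$J=\begin{pmatrix}x_0(\rho u_1'-1)&-x_0\rho u_1'\\ y_0\rho u_2'&-y_0(\rho u_2'+1)\end{pmatrix}.$$

By (13) and (14), $\det J=x_0y_0(1-\kappa)>0$, and

$$\operatorname{tr}J=(N-1)\rho\,(x_0-y_0)\log\frac{x_0}{y_0}+\kappa x_0(1-x_0+y_0)-x_0-y_0 .\tag{15}$$

The last two columns of the following table are evaluated at the smallest $N$ and $m$ in each row.

| $N$ | $m$ | $x_0$ | $\kappa$ | $y_0$ | $\operatorname{tr}J$ |
|---|---|---|---|---|---|
| $2$ | $\ge12$ | $0.56$ | $0.9856$ | $0.04$ | $0.003\ldots$ |
| $3$ | $\ge5$ | $3/5$ | $0.99$ | $1/10$ | $0.027\ldots$ |
| $4,5$ | $\ge3$ | $3/4$ | $0.99$ | $1/8$ | $0.033\ldots$ |
| $\ge6$ | $\ge2$ | $6/7$ | $0.99$ | $1/7$ | $0.026\ldots$ |

For fixed $x_0$ and $\kappa$, expression (15) increases with $N$ and decreases with $y_0\in(0,x_0)$. The trace is therefore positive whenever $m>m_N$. Hence both eigenvalues of $J$ have positive real part.

*Failure with positive probability.* Choose $q\in\operatorname{int}(\Delta)$ with $u(q)\ne Q^*$, which is possible because $\Phi'$ is not constant. Note that $u(q)\in E$.

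On $E$, the flow crosses the boundary of the square $[\min A-1,\max A+1]^2$ strictly inwards. Since $Q^*$ is a source in $E$, there are arbitrarily small ellipses about $Q^*$ which the flow crosses strictly outwards. Remove the open interior of one of these from the square, choosing it so small that $u(q)$ lies outside its closure. The remaining compact set $K_0$ is mapped into its relative interior by $\phi_1$. Let

$$K=\{Q:(Q_1,Q_2)\in K_0,\ d(Q)\le\eta\}.$$

For small $\eta>0$ this set is compact, and it shrinks to $K_0$ as $\eta\to0$. Continuity of $\phi_1$ and the strict decrease of $d$ therefore give $\phi_1(K)\subset\operatorname{int}(K)$ for small $\eta$. Also $u(q)\in\operatorname{int}(K)$ and $Q^*\notin K$.

By part 2 of Lemma 3, with positive probability $Q_n$ does not tend to $Q^*$. By part 1 of that lemma and the uniqueness of $p$, the population state then has no limit.

*Almost sure failure.* If $\inf\mu_n>0$, parts 1 and 3 of Lemma 3 show that $\pi_n$ almost surely has no limit. It remains to consider nearby games.

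For $\xi\in\mathbf 1^\perp$, the Cauchy–Schwarz inequality gives $\xi_1^2\le\rho\sum_a\xi_a^2/p_a$. The Hessian of $W$ at $p$ therefore satisfies

$$\Phi''(x_0)\xi_1^2-\sum_a\frac{\xi_a^2}{p_a}\le-(1-\kappa)\sum_a\frac{\xi_a^2}{p_a},$$

so $p$ is nondegenerate. By compactness, all Nash distributions of a sufficiently close game lie near $p$. By the implicit function theorem there is exactly one. The Jacobian of (4) at the corresponding rest point still has an eigenvalue with positive real part, so Lemma 3 applies as before. ∎

## 5 Conclusion

We have determined when the timescales of population-level reinforcement learning with Boltzmann choice can be reversed without losing convergence in partnership games. For two-player games, convergence to the set of Nash distributions is guaranteed exactly when there are at most eleven actions. In that range the population may adapt far faster than it learns, and the estimates still become correct. For groups of size $N$ the exact bound is $m_N$.

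The proof relies on identity (10), which uses both the exponential form of the choice function and the fact that the mean reward is itself a potential. We have not determined the thresholds for other choice functions. When $\mu_n$ is not bounded away from zero, we have proved failure beyond the threshold with positive probability, and leave open whether that probability is one.
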